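\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\E}{\mathbf{E}}

\title{Testing Quantum Juntas with Two Reflections}
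\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A \emph{quantum $k$-junta} is a unitary that touches at most $k$ of its $n$ qubits. Chen, Nadimpalli, and Yuen showed that the query complexity of testing this property is $\sqrt{k}$, up to logarithmic factors. We give a short proof of their theorem from first principles. For distance parameter $\eps$, it consists of
\begin{enumerate}
    \item An $O(\sqrt{k\log k}/\eps)$-query tester that alternates two fixed reflections; and
    \item An $\Omega(\sqrt{k}/\eps)$ lower bound that compares two ways for a counter to wrap around.
\end{enumerate}
Earlier testers run separate tests for heavy and light qubits, and must enumerate or estimate a scale of influence. We replace these steps by one random set, which appears only in the analysis. Our upper bound improves the original by a factor of $\log k$, and is a factor of $\sqrt{\log k}$ above the optimal bound of Bao, Gao, and Yao.
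\end{abstract}

\section{Introduction}
\label{sec:intro}

Reconstructing an unknown $n$-qubit unitary takes exponentially many queries. Property testing asks which of its features can be checked more cheaply, and one of the most basic features is the number of qubits on which it acts. This gives the following problem, whose terms are defined in Section~\ref{sec:prelims}.

\begin{problem}[Testing quantum $k$-juntas]
\label{prob:test}
An algorithm may query an $n$-qubit unitary $U$ and its inverse. It must accept with probability at least $9/10$ when $U$ is a $k$-junta, and with probability at most $1/10$ when $U$ is $\eps$-far from every $k$-junta.
\end{problem}

The main theorem of Chen, Nadimpalli, and Yuen \cite{CNY23} says that $O(\sqrt{k}\log^{3/2}k/\eps)$ queries suffice for this task, and that $\Omega(\sqrt{k})$ are needed at constant $\eps$. We reprove both halves in a stronger form. (Their paper also has a separate result on learning juntas, which we do not revisit.)

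\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Problem~\ref{prob:test} has query complexity $O(\sqrt{k\log k}/\eps)$ and $\Omega(\sqrt{k}/\eps)$.
\end{theorem}

The contribution is the proof, and chiefly that of the upper bound. The bounds themselves follow from the tight result of Bao, Gao, and Yao \cite{BGY26}. Our argument uses only linear algebra and counting, and every citation below is for credit or comparison.

\paragraph{Organization.} Section~\ref{sec:related} describes the existing proofs, and Section~\ref{sec:techniques} explains what changes here. After the definitions in Section~\ref{sec:prelims}, the tester occupies Section~\ref{sec:upper} and the lower bound Section~\ref{sec:lower}.

\subsection{Related Work}
\label{sec:related}

Table~\ref{tab:prior} compares the testers that make $\widetilde O(\sqrt{k})$ queries.

\begin{table}[ht]
\centering
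\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
 & Queries & Scale of influence & Light qubits \\ \midrule
\cite{CNY23} & $O(\sqrt{k}\log^{3/2}k/\eps)$ & enumerated & separate test \\
\cite{BGY26} & $O(\sqrt{k}/\eps)$ & estimated & separate test \\
Theorem~\ref{thm:upper} & $O(\sqrt{k\log k}/\eps)$ & not used by the tester & same test \\ \bottomrule
\end{tabular}
\caption{Testers for quantum $k$-juntas.}
\label{tab:prior}
\end{table}

\paragraph{Quantum Testing of Boolean Juntas.} At\i c\i\ and Servedio \cite{AS07} test Boolean juntas by taking the union of $O(k/\eps)$ Fourier samples. Ambainis, Belovs, Regev, and de Wolf \cite{ABRW16} reached $O(\sqrt{k/\eps}\log k)$ queries through \emph{gapped group testing}, the task of telling $k$ marked items from $k+d$ by pooled tests. They solve it with an explicit solution to the dual adversary bound, building on Belovs \cite{Bel15}. Bun, Kothari, and Thaler \cite{BKT20} proved an $\widetilde\Omega(\sqrt{k})$ lower bound by dual polynomials. Its logarithmic losses were removed in \cite{BGY26,KMSS26}.

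\paragraph{Quantum Testing of Quantum Juntas.} Wang \cite{Wan11} carried the sampling tester over to unitaries, and \cite{CNY23} did so for the tester of \cite{ABRW16}. The latter proof needs amplitude amplification, the group testing solution, the tightness of the adversary bound, and a composition theorem with irrelevant variables. These give one test for each of about $\log k$ values of $d$. A pigeonhole argument shows that one of the tests applies unless the influence is spread over many light qubits, and that case has its own test and a variance calculation. The lower bound of \cite{CNY23} is a reduction from the Boolean problem, combined with \cite{BKT20}.

\paragraph{The Optimal Bound.} Bao, Gao, and Yao \cite{BGY26} proved that the answer is $\Theta(\sqrt{k}/\eps)$. Their \emph{reciprocal gap test}, the closest precursor of our algorithm, runs the certificate of \cite{ABRW16} directly on a reversible sampler, at a cost governed by reciprocals of influences. It must be given $d$. They find $d$ through preliminary tests for heavy and for very light coordinates, a lemma on good scales, union sampling, and a quantum estimator for the smallest influence in a set. Their lower bound applies the polynomial method to products of single-qubit rotations, with angles drawn from two distributions whose low moments match.

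\subsection{Our Techniques}
\label{sec:techniques}

\subsubsection{The Upper Bound}

The main new step is Lemma~\ref{lem:set}. If $U$ is $\eps$-far from every $k$-junta, then for some $d\le k$ there is a \emph{random} set $\bB$ of $k+d$ qubits with
\[
\Pr[\bB\cap T\neq\emptyset]\le \frac{4d}{\eps^2}\,\Inf_T \qquad\text{for every } T\subseteq[n].
\]
A fixed set could satisfy this only if each of its qubits were influential. A random set can also draw on many light qubits, so no second case is needed.

Each value of $\bB$ has a vector of squared norm $O((k/d)\log k)$ which certifies that it has more than $k$ elements. We average these vectors and divide by influences. By the inequality above, this multiplies the squared norm by at most $4d/\eps^2$, and $d$ cancels.

The supports of our vectors and their inner product identity come from \cite{ABRW16}. We reweight them so that one choice serves all $d$, which is the source of the factor $\log k$. Turning such vectors into a product of two reflections is the method of span programs \cite{Rei11,LMRSS11}. In place of phase estimation and the effective spectral gap lemma of \cite{LMRSS11}, we use the telescoping sum from the usual proof of the mean ergodic theorem.

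\subsubsection{The Lower Bound}

As in \cite{BGY26}, the hard instances are products of random phase gates. We let each phase be an eigenvalue of a hidden cyclic counter, in the spirit of Zhandry's purified oracles \cite{Zha19}. If the counter wraps around normally, half the gates are trivial on average. If it picks up a minus sign, none are. A short computation never reaches the wrap, so it cannot tell the difference. This amounts to moment matching, but no moments or polynomials have to be computed.

\subsection{Future Work}

We do not know whether the remaining $\sqrt{\log k}$ can be removed without estimating $d$. Also, like the theorem of \cite{CNY23}, ours counts only queries. It would be interesting to implement our second reflection with few gates, as \cite{ABRW16} do for their algorithm.

\section{Preliminaries}
\label{sec:prelims}

Throughout, $1\le k<n$ and $0<\eps\le1$. The complement of $A\subseteq[n]$ is $\ol A$, and random objects are in boldface. We write $\tr$ for the trace divided by the dimension.

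\subsection{Unitary Operators}

\begin{definition}
An $n$-qubit unitary is a \emph{$k$-junta} if it equals $V\otimes I_{\ol A}$ for some unitary $V$ on a set $A$ of at most $k$ qubits. Two $n$-qubit unitaries $U,U'$ are \emph{$\eps$-far} if $\dist(U,U')\ge\eps$, where
\[
\dist(U,U')^2:=\min_\theta\frac{\|e^{i\theta}U-U'\|_F^2}{2^{n+1}}=1-|\tr(U'^\dagger U)|.
\]
We set $\dist_A(U):=\min_V\dist(U,V\otimes I_{\ol A})$, the minimum being over unitaries on $A$.
\end{definition}

\subsection{The Pauli Decomposition}
\label{sec:pauli}

Expand $U=\sum_x\widehat U(x)\sigma_x$ in tensor products of Pauli matrices, where $x\in\{0,1,2,3\}^n$ and $\sigma_0=I$. Let $\supp(x):=\{i:x_i\ne0\}$. If $\ket\Phi$ consists of $n$ EPR pairs, the states $(\sigma_x\otimes I)\ket\Phi$ are an orthonormal basis, so $G\ket x:=(\sigma_x\otimes I)\ket\Phi$ defines a unitary. The circuit $P:=G^\dagger(U\otimes I)G$ prepares the unit vector
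\[
\ket\psi:=P\ket0=\sum_x\widehat U(x)\ket x,
\]
and each of $P$ and $P^\dagger$ costs one query. A \emph{Pauli sample} $\bS$ is the set $\supp(x)$ for a string $x$ drawn with probability $|\widehat U(x)|^2$.

\subsection{Influence and Distance}

\begin{definition}[\cite{MO10,CNY23}]
The \emph{influence} of $T\subseteq[n]$ on $U$ is $\Inf_T:=\Pr[\bS\cap T\ne\emptyset]$.
\end{definition}

Influence is monotone in $T$, and subadditive by the union bound. It also measures the distance to juntas. The first inequality below is due to Wang \cite{Wan11}, up to a constant.

\begin{lemma}
\label{lem:dist}
For every $A\subseteq[n]$, we have $\dist_A(U)^2\le\Inf_{\ol A}\le2\dist_A(U)^2$.
\end{lemma}

\begin{proof}
Let $U_A$ be the normalized partial trace of $U$ over $\ol A$, that is, the average of the blocks $(I\otimes\bra z)U(I\otimes\ket z)$ over $z\in\{0,1\}^{\ol A}$. Each block has operator norm at most $1$, so a uniformly random singular value $\bmu$ of $U_A$ lies in $[0,1]$. We have $\tr((V\otimes I)^\dagger U)=\tr(V^\dagger U_A)$, whose largest modulus over unitaries $V$ is $\E[\bmu]$ by the singular value decomposition. Moreover $U_A\otimes I=\sum_{\supp(x)\subseteq A}\widehat U(x)\sigma_x$, so $\E[\bmu^2]=\tr(U_A^\dagger U_A)=\Pr[\bS\subseteq A]$. Thus
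\begin{equation}
\label{eq:sv}
\dist_A(U)^2=\E[1-\bmu]\qquad\text{and}\qquad\Inf_{\ol A}=\E[1-\bmu^2].
\end{equation}
Now use $1-\mu\le1-\mu^2\le2(1-\mu)$ for $\mu\in[0,1]$.
\end{proof}

\section{Testing Quantum $k$-Juntas with $O(\sqrt{k\log k}/\eps)$ Queries}
\label{sec:upper}

Section~\ref{sec:vectors} defines some vectors that do not depend on $U$. Section~\ref{sec:tester} builds the tester from them.

\subsection{Vectors for Small and Large Sets}
\label{sec:vectors}

Put $m:=n-k$ and $\lambda:=18\ln(k+1)$. For $s\in[m]$, let
\[
\omega_s:=\frac{1}{s\binom ms}\qquad\text{and}\qquad\beta_s:=\lambda\left(1+\frac1k\sqrt{\frac ms}\right).
\]
(The second term of $\beta_s$ serves only to turn a $\log n$ into a $\log k$.) We work in the space with orthonormal basis $\{\ket T:T\subseteq[n]\}$. For $A,B\subseteq[n]$ with $|A|=k<|B|$, define
\[
a_A:=\sum_{\emptyset\ne T\subseteq\ol A}\sqrt{\omega_{|T|}/\beta_{|T|}}\;\ket T
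\qquad\text{and}\qquad
b_B:=\sum_{T:\,|T\cap B|=1}\sqrt{\omega_{|T|}\beta_{|T|}}\;\ket T.
\]
In both sums $1\le|T|\le m$.

\begin{lemma}
\label{lem:vectors}
If $|A|=k$ and $|B|=k+d$ with $d\in[k]$, then
\[
\ip{a_A}{b_B}=1,\qquad\|a_A\|^2\le\frac19,\qquad\|b_B\|^2\le\frac{6\lambda k}{d}.
\]
\end{lemma}

\begin{proof}
Order $m$ items uniformly at random, $r\ge1$ of them marked. The probability that a given marked item is in position $s$ and precedes all other marked items is
\[
p_r(s):=\frac1m\cdot\frac{\binom{m-r}{s-1}}{\binom{m-1}{s-1}}=\binom{m-r}{s-1}\omega_s.
\]
Hence $\sum_sp_r(s)=1/r$ and $p_r(s)\le1/m$.

Take $r=|B\setminus A|\ge1$. There are $r\binom{m-r}{s-1}$ sets $T\subseteq\ol A$ of size $s$ with $|T\cap B|=1$, so $\ip{a_A}{b_B}=r\sum_sp_r(s)=1$. Counting sets by size in the same way gives
\begin{align*}
\|a_A\|^2&=\sum_{s=1}^m\frac1{s\beta_s}\le\frac1\lambda\int_0^m\frac{\mathrm{d}s}{s+\sqrt{ms}/k}=\frac{2\ln(k+1)}\lambda=\frac19,\\
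\|b_B\|^2&=(k+d)\sum_{s=1}^mp_d(s)\beta_s\le2k\lambda\left(\frac1d+\frac1k\sum_{s=1}^m\frac1{\sqrt{ms}}\right)\le2k\lambda\left(\frac1d+\frac2k\right)\le\frac{6\lambda k}d.\qedhere
\end{align*}
\end{proof}

\subsection{Alternating Two Reflections}
\label{sec:tester}

The tester holds a set $T$ in one register and a Pauli string $x$ in another. With $\ket\psi$ as in Section~\ref{sec:pauli}, define two orthogonal projectors:
\begin{itemize}
\item $\Pi$ projects onto the span of the states $\ket T\ket x$ with $T\cap\supp(x)\ne\emptyset$;
\item $\Lambda$ projects onto the span of the vectors $v_A:=(\ket\emptyset+a_A)\otimes\ket\psi$ with $|A|=k$.
\end{itemize}
Let
\[
W:=(2\Lambda-I)(I-2\Pi)\qquad\text{and}\qquad e:=\ket\emptyset\ket\psi.
\]
The reflection $I-2\Pi$ needs no queries, and $2\Lambda-I$ is a known reflection conjugated by $I\otimes P$. So $W$ costs two queries. The same holds for a controlled $W$: as in \cite{BGY26}, it suffices to control the known reflections, since $P$ and $P^\dagger$ otherwise cancel.

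\begin{algorithm}[ht]
\caption{The Two-Reflection Junta Tester}
\label{alg:tester}
\vspace{0.5em}
\textbf{Input:} Oracles for $U$ and $U^\dagger$, parameters $k$ and $\eps$\\[0.3em]
\textbf{Output:} ``Accept'' or ``Reject''
\begin{enumerate}
\item Let $M:=\lceil16\sqrt{\lambda k}/\eps\rceil$. Prepare $e$, and a clock in the state $M^{-1/2}\sum_{t=0}^{M-1}\ket t$.
\item For $j=1,\dots,M-1$, apply $W$ controlled on $t\ge j$.
\item Measure whether the clock is still in its initial state. Accept if so, and reject otherwise.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
For all $1\le k<n$ and $0<\eps\le1$, Algorithm~\ref{alg:tester} solves Problem~\ref{prob:test}. It makes $2M-1=O(\sqrt{k\log(k+1)}/\eps)$ queries to $U$ and $U^\dagger$, none of them controlled.
\end{theorem}

\begin{proof}
Step~1 makes one query and Step~2 makes $2(M-1)$. The acceptance probability is $\|\bar e\|^2$, where
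\[
\bar e:=\frac1M\sum_{t=0}^{M-1}W^te.
\]

Suppose $U$ acts only on a set $A$, which we may take to have size exactly $k$. Every string in $\ket\psi$ is supported in $A$, and every set in $\ket\emptyset+a_A$ avoids $A$, so $\Pi v_A=0$. Since $\Lambda v_A=v_A$, the unitary $W$ fixes $v_A$. Therefore $\ip{v_A}{\bar e}=\ip{v_A}e=1$. Lemma~\ref{lem:vectors} gives $\|v_A\|^2\le10/9$, and so $\|\bar e\|^2\ge9/10$ by Cauchy--Schwarz.

Now suppose $U$ is $\eps$-far from every $k$-junta. Lemma~\ref{lem:set} below provides $d\in[k]$ and a random set $\bB$ of size $k+d$ with $\Pr[\bB\cap T\ne\emptyset]\le(4d/\eps^2)\Inf_T$ for all $T$. Let $y:=\E[b_{\bB}]$. The coordinate $b_{\bB}(T)$ vanishes unless $\bB$ meets $T$, so Cauchy--Schwarz gives
\begin{equation}
\label{eq:y}
y(T)^2\le\Pr[\bB\cap T\ne\emptyset]\cdot\E[b_{\bB}(T)^2]\le\frac{4d}{\eps^2}\,\Inf_T\cdot\E[b_{\bB}(T)^2].
\end{equation}
In particular $y(T)=0$ whenever $\Inf_T=0$. Define
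\[
u:=\sum_{T:\,\Inf_T>0}\frac{y(T)}{\Inf_T}\;\Pi\ket T\ket\psi.
\]
The projector $\Pi$ preserves $T$, and $\|\Pi\ket T\ket\psi\|^2=\Inf_T$. Hence $u$ has inner product $y(T)$ with $\ket T\ket\psi$ for every $T$. Also, by \eqref{eq:y} and Lemma~\ref{lem:vectors},
\[
\|u\|^2=\sum_{T:\,\Inf_T>0}\frac{y(T)^2}{\Inf_T}\le\frac{4d}{\eps^2}\cdot\frac{6\lambda k}d=\frac{24\lambda k}{\eps^2}.
\]

For every $A$ of size $k$ we have $\ip{v_A}u=\E\ip{a_A}{b_{\bB}}=1=\ip{v_A}e$, which means that $\Lambda(e-u)=0$. Since $\Pi e=0$ and $\Pi u=u$, the two reflections act as
\[
e+u\ \xrightarrow{\ I-2\Pi\ }\ e-u\ \xrightarrow{\ 2\Lambda-I\ }\ u-e.
\]
Thus $2e=(I-W)(e+u)$, and the sum defining $\bar e$ telescopes to $\frac1{2M}(I-W^M)(e+u)$. As $e$ and $u$ are orthogonal,
\[
\|\bar e\|^2\le\frac{1+\|u\|^2}{M^2}\le\frac{25\lambda k/\eps^2}{256\lambda k/\eps^2}<\frac1{10}.\qedhere
\]
\end{proof}

It remains to construct $\bB$. We grow it from Pauli samples, as the testers of \cite{AS07,Wan11} grow their sets, but we give it the most influential qubits as a head start.

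\begin{lemma}
\label{lem:set}
If $U$ is $\eps$-far from every $k$-junta, then there are $d\in[k]$ and a random set $\bB\subseteq[n]$ of size $k+d$ such that $\Pr[\bB\cap T\ne\emptyset]\le(4d/\eps^2)\Inf_T$ for every $T\subseteq[n]$.
\end{lemma}

\begin{proof}
Number the qubits so that the influences $w_i:=\Inf_{\{i\}}$ are non-increasing, and put $w_0:=1$. Let $d\in[k]$ be least with $d\,w_{k-d}\ge\eps^2/2$. It exists because $d=k$ qualifies. Then
\[
(d-1)\,w_{k-d+1}<\eps^2/2,
\]
trivially if $d=1$ and by minimality otherwise.

Consider any $C\supseteq[k-d]$ with $|C|<k+d$. Deleting at most $d-1$ elements of $C\setminus[k-d]$ leaves a set $A$ of size at most $k$, and $\Inf_{\ol A}\ge\eps^2$ by Lemma~\ref{lem:dist}. By subadditivity,
\[
\Pr[\bS\not\subseteq C]=\Inf_{\ol C}\ge\Inf_{\ol A}-(d-1)\,w_{k-d+1}\ge\eps^2/2.
\]
We may therefore start from $C=[k-d]$ and repeat the following $2d$ times: draw a fresh Pauli sample conditioned on $\bS\not\subseteq C$, and add the first element of $\bS\setminus C$ to $C$. Let $\bB$ be the result.

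Whatever happened earlier, a given step adds an element of $T$ with probability at most $\Inf_T/\Inf_{\ol C}\le2\,\Inf_T/\eps^2$. If $T$ avoids $[k-d]$, a union bound over the $2d$ steps proves the claim. If $T$ meets $[k-d]$, then $\Inf_T\ge w_{k-d}\ge\eps^2/(2d)$, and the claimed bound exceeds $1$.
\end{proof}

\section{An $\Omega(\sqrt{k}/\eps)$ Lower Bound for Testing Quantum $k$-Juntas}
\label{sec:lower}

The following bound is that of \cite{BGY26}, with explicit constants. It holds even if each query applies $U$, $U^\dagger$, or $I$ according to a control register.

\begin{theorem}
\label{thm:lower}
If $n\ge2k$ and $0<\eps\le1/2$, then every algorithm for Problem~\ref{prob:test} makes more than $\sqrt k/(8\eps)$ queries in the worst case.
\end{theorem}

\begin{proof}
Suppose a tester makes at most $q\le\sqrt k/(8\eps)$ queries, and defer its measurements to the end. It must distinguish $I$ from $Z^{\otimes n}$, so $q\ge1$. Put $L:=4q$. On a counter with states $\ket1,\dots,\ket L$, define two unitaries $X_+$ and $X_-$ by
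\[
X_\pm\ket j:=\ket{j+1}\quad(j<L),\qquad X_\pm\ket L:=\pm\ket1.
\]
Give each of the first $2k$ qubits of the query register its own counter, hidden from the tester, in the initial state $\ket c:=(2q)^{-1/2}\sum_{j=q+1}^{3q}\ket j$. Let $O_\pm$ apply $X_\pm$ to each counter whose qubit is $\ket1$. Run the tester with $O_\pm$ and $O_\pm^\dagger$ in place of $U$ and $U^\dagger$, and let $\pi_\pm$ be its acceptance probability.

A query moves each counter by at most one step. So before every query all counters are supported on $\{2,\dots,L-1\}$, where $X_+$ and $X_-$ agree, as do their inverses. The two runs are therefore identical, and $\pi_+=\pi_-$.

Now expand each counter in an orthonormal eigenbasis of $X_\pm$. If the counters hold eigenvectors with eigenvalues $z_1,\dots,z_{2k}$, then $O_\pm$ leaves them unchanged and acts on the query register as
\[
U_z:=\diag(1,z_1)\otimes\dots\otimes\diag(1,z_{2k})\otimes I.
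\]
These branches stay orthogonal. Hence $\pi_\pm$ is the average acceptance probability on $U_{\bz}$, where the $\bz_i$ are independent outcomes of measuring the eigenvalue of $X_\pm$ in the state $\ket c$.

The operator $X_+$ fixes the uniform superposition on $[L]$, whose squared overlap with $\ket c$ is $1/2$. So each $\bz_i$ equals $1$ with probability at least $1/2$. With probability at least $1/2$ this happens for $k$ or more of the $2k$ indices, and then $U_{\bz}$ is a $k$-junta. Thus $\pi_+\ge9/20$.

On the other hand $X_-^L=-I$, so every eigenvalue $z_i$ of $X_-$ satisfies $|1-z_i|/2\ge\sin(\pi/(2L))\ge1/L$. A Pauli sample of $U_z$ contains each $i\le2k$ independently with probability $|1-z_i|^2/4$. Any set $A$ of size at most $k$ misses at least $k$ of these qubits, so
\[
\Inf_{\ol A}\ge1-(1-L^{-2})^k\ge1-\exp(-4\eps^2)\ge2\eps^2,
\]
where we used $k/L^2\ge4\eps^2$ and $4\eps^2\le1$. By Lemma~\ref{lem:dist}, $U_z$ is $\eps$-far from every $k$-junta. Thus $\pi_-\le1/10$, a contradiction.
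\end{proof}

The formal lower bound statement of \cite{CNY23} is a reduction: a tester for unitaries at distance $\sqrt{\eps/2}$ also tests Boolean functions at normalized Hamming distance $\eps$, with the same number of queries. We did not need it, but it follows from \eqref{eq:sv} with a better constant.

\begin{proposition}
A $q$-query tester for quantum $k$-juntas with distance parameter at most $\sqrt{2\eps}$ gives a $q$-query quantum tester for Boolean $k$-juntas with distance parameter $\eps$.
\end{proposition}

\begin{proof}
Given $f:\{0,1\}^n\to\{0,1\}$, run the tester on $U=U^\dagger=\diag((-1)^{f(x)})$, which costs one query to $f$. If $f$ is a $k$-junta, so is $U$. For any $A$, the matrix $U_A$ from the proof of Lemma~\ref{lem:dist} is diagonal, and its entry $h(x_A)$ is the mean of $(-1)^{f}$ over the inputs that extend $x_A$. The best approximation to $f$ by a function of $x_A$ takes the majority value on those inputs, and errs with probability $\frac12\E[1-|h|]$. By \eqref{eq:sv} this equals $\frac12\dist_A(U)^2$. So if $f$ is $\eps$-far from every Boolean $k$-junta, then $U$ is $\sqrt{2\eps}$-far from every quantum $k$-junta.
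\end{proof}

\begin{thebibliography}{LMR{\v S}S11}

\bibitem[ABRW16]{ABRW16}
A.~Ambainis, A.~Belovs, O.~Regev, and R.~de Wolf.
Efficient quantum algorithms for (gapped) group testing and junta testing.
In \emph{SODA}, 2016. arXiv:1507.03126.

\bibitem[AS07]{AS07}
A.~At\i c\i\ and R.~A. Servedio.
Quantum algorithms for learning and testing juntas.
\emph{Quantum Information Processing}, 6, 2007. arXiv:0707.3479.

\bibitem[Bel15]{Bel15}
A.~Belovs.
Quantum algorithms for learning symmetric juntas via the adversary bound.
\emph{Computational Complexity}, 24, 2015. arXiv:1311.6777.

\bibitem[BGY26]{BGY26}
J.~Bao, M.~Gao, and P.~Yao.
Optimal quantum junta testing.
arXiv:2609.37926, 2026.

\bibitem[BKT20]{BKT20}
M.~Bun, R.~Kothari, and J.~Thaler.
The polynomial method strikes back: Tight quantum query bounds via dual polynomials.
\emph{Theory of Computing}, 16, 2020.

\bibitem[CNY23]{CNY23}
T.~Chen, S.~Nadimpalli, and H.~Yuen.
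Testing and learning quantum juntas nearly optimally.
In \emph{SODA}, 2023. arXiv:2207.05898.

\bibitem[KMSS26]{KMSS26}
C.~Kayal, F.~Magniez, S.~Sen, and D.~Szab\'o.
Quantum query lower bounds from classical moment matching.
arXiv:2611.05117, 2026.

\bibitem[LMR{\v S}S11]{LMRSS11}
T.~Lee, R.~Mittal, B.~W. Reichardt, R.~\v{S}palek, and M.~Szegedy.
Quantum query complexity of state conversion.
In \emph{FOCS}, 2011.

\bibitem[MO10]{MO10}
A.~Montanaro and T.~J. Osborne.
Quantum Boolean functions.
\emph{Chicago Journal of Theoretical Computer Science}, 2010.

\bibitem[Rei11]{Rei11}
B.~W. Reichardt.
Reflections for quantum query algorithms.
In \emph{SODA}, 2011.

\bibitem[Wan11]{Wan11}
G.~Wang.
Property testing of unitary operators.
\emph{Physical Review A}, 84, 2011. arXiv:1110.1133.

\bibitem[Zha19]{Zha19}
M.~Zhandry.
How to record quantum queries, and applications to quantum indifferentiability.
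In \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
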